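\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T5]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Public Random Weights Break the Barrier of 2 for Proportional Mechanisms in Linear or Large Auto-Bidding Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the price of anarchy (PoA) of pure Nash equilibria, measured by liquid welfare, for auto-bidders with hybrid objectives, budgets and return-on-spend constraints. By an argument of Caragiannis and Voudouris, a fixed mechanism that always has an equilibrium has PoA at least $2-1/n$ with $n$ agents. We beat this barrier by a constant, in expectation, by drawing one random weight per agent and announcing the weights before bidding. The weights use no information about the market.

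For linear valuations, with agents bidding only on items they value, we give a proportional mechanism with a unique equilibrium outcome and PoA at most $1.73$, for any number of agents and items. For smooth concave valuations, with every item strictly desired by two agents, the standard proportional mechanism with random weights has PoA tending to $e/(e-1)\approx1.582$ in large markets. This constant is optimal among all distributions over mechanisms whose equilibrium outcome is unique and continuous in single-item markets of linear utility maximizers.
\end{abstract}

\section{Introduction}

Most advertisers now state a budget and a target return, and leave the bidding to an automated agent. The platform must then choose an auction whose equilibria allocate well although it sees only bids. In this setting one number keeps appearing. Second-price, first-price and proportional auctions can all lose half of the optimal liquid welfare, and lower bounds show that the loss persists for broad classes of auctions when there are many agents \cite{ABM,CV,LMP,Mehta,Thang}.

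These lower bounds choose the market after the rules are fixed. They allow the auction to toss coins once the bids are in, but they do not cover coins tossed in public beforehand. We show that such coins matter. It is enough to give each agent a random rate at which its money is converted into bids.

\subsection{Model and Definitions}

We follow the model of \cite{Thang}. A \emph{market} has $n\ge2$ agents and $m$ divisible items. Agent $i$ has a budget $W_i\in(0,\infty]$, a parameter $\rho_i\in[0,1]$, and a non-decreasing, concave, continuously differentiable valuation $v_i:[0,1]^m\to\mathbb R_{\ge0}$. The market is \emph{linear} if $v_i(d_i)=\sum_jv_{ij}d_{ij}$ for all $i$, which is the usual case in advertising. A mechanism maps the agents' strategies to shares $d_{ij}\ge0$ with $\sum_id_{ij}\le1$ and to total payments $p_i$. It knows nothing about the market except $n$ and $m$.

\subparagraph{Agents' objectives and constraints.}
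Agent $i$ maximizes $v_i(d_i)-\rho_ip_i$ subject to
\[
p_i\le W_i\quad(\textsc{Budget}),\qquad\qquad p_i\le v_i(d_i)\quad(\textsc{RoS}).
\]
It is a \emph{utility maximizer} if $\rho_i=1$ and a \emph{valuation maximizer} if $\rho_i=0$.

\subparagraph{Auction objective.}
The \emph{liquid value} of agent $i$ is $\ell_i=\min\{W_i,v_i(d_i)\}$, so the two constraints together say that $p_i\le\ell_i$. The \emph{liquid welfare} is $\LW=\sum_i\ell_i$, and $\OPT$ is its maximum over all allocations. A market is \emph{$\kappa$-large} if, in some optimal allocation, every liquid value is at most $\kappa\cdot\OPT$. This holds, for instance, if every budget is at most $\kappa\cdot\OPT$.

\subparagraph{Equilibrium concepts and the PoA.}
An \emph{equilibrium} is always a pure Nash equilibrium: all constraints hold, and no agent has a deviation that satisfies its constraints and increases its objective. A \emph{public-coin mechanism} is a probability distribution over mechanisms. The market is fixed first. One mechanism is then drawn and announced, and the agents play it. The PoA on a class of markets is the supremum over that class of
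\[
\frac{\OPT}{\E\bigl[\,\inf\{\LW(b): b\text{ is an equilibrium of the drawn mechanism}\}\,\bigr]}.
\]
Thus the worst equilibrium is selected after the draw, and the constraints hold for every draw. For a fixed mechanism this is the usual PoA.

\subsection{State of the Art and Our Contributions}

The survey \cite{Survey} asks for a mechanism with PoA below 2, and for the dependence of the PoA on $n$. For two agents, randomized auctions achieve $1.9$ \cite{Mehta} and $1.8$ \cite{LMP} under \textsc{RoS} constraints. The same papers show that, for broad classes of randomized auctions, the ratio returns to 2 as $n$ grows. With budgets, Caragiannis and Voudouris \cite{CV} prove a lower bound of $2-1/n$ already for one item.

Our starting point is the work of Nguyễn Kim Thắng \cite{Thang}. It shows that the standard proportional mechanism has PoA 2 for a mix of utility and valuation maximizers. It also proposes a payment rule whose equilibria are within a factor $1+O(1)/(n-1)$ of the optimum, and asks for a simpler rule. However, these equilibria need not exist. In Section~\ref{sec:prelim} we give an example, and we check that the argument of \cite{CV} applies to every fixed mechanism that always has an equilibrium, even in large linear markets. To our knowledge, no prior-free mechanism with guaranteed equilibria was known in this model whose PoA stays bounded away from 2 as $n$ grows.

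\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Mechanism & Markets & PoA\\
\hline\hline
standard proportional & concave, $\rho_i\in\{0,1\}$ & $2$ \cite{Thang}\\
any fixed mechanism with equilibria & linear, one item & $\ge2-1/n$ (\cite{CV}, Proposition~\ref{prop:barrier})\\
\hline
standard proportional, random weights & concave, large & $e/(e-1)+o(1)$ (Theorem~\ref{thm:large})\\
modified proportional, random weights & linear, any size & $\le1.73$ (Theorem~\ref{thm:linear})\\
any well-posed public-coin mechanism & linear, one item, large & $\ge e/(e-1)-o(1)$ (Theorem~\ref{thm:lower})\\
\hline
\end{tabular}
\caption{PoA of pure equilibria under \textsc{Budget} and \textsc{RoS} constraints. The last three rows are our results. Their hypotheses are stated below.}
\end{table}

We prove three results. Both upper bounds allow every agent its own $\rho_i\in[0,1]$.
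\begin{enumerate}
\item \emph{Large markets.} Keep the proportional allocation and charge each agent its bid divided by its random weight. If every item is strictly desired by two agents, then equilibria exist for every draw. In $\kappa$-large concave markets the worst one has expected liquid welfare at least $(1-1/e-6(\kappa m)^{1/3})\,\OPT$.
\item \emph{Linear markets of any size.} Add a small free allowance and a slowly increasing unit price. If agents bid only on items they value, then the equilibrium outcome exists and is unique, and the PoA is at most $1.73$ for all $n$ and $m$. Moreover, a valuation-maximizing advertiser cannot gain by giving its agent a false budget or target.
\item \emph{Optimality in large markets.} Call a mechanism \emph{well-posed} if, in single-item linear markets of utility maximizers, its equilibrium outcome exists, is unique and is continuous in the values. Both of our mechanisms are well-posed for every draw. No distribution over well-posed mechanisms beats $e/(e-1)$ in large markets, whatever its strategy sets and payment rules.
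\end{enumerate}

As in \cite{Thang}, we combine the agents' optimality conditions with a dual solution built from equilibrium prices. Our dual constraints hold only in expectation. The main difficulty is that the prices depend on the weights. In large markets we handle this by concentration, uniformly over all price vectors. In small markets one agent can move the prices substantially, and we design the payment rule so that this effect is monotone and is bounded by the agent's own spending, up to a small error.

\subsection{Further Related Works}

\subparagraph{Auto-bidding and liquid welfare.}
Liquid welfare was introduced in \cite{DPL}. PoA bounds of 2 or more for second-price, first-price and quasi-proportional auctions appear in \cite{ABM,CB,Deng,LMZ}. For one item, linear utility maximizers and \emph{public} budgets, a truthful mechanism achieves the golden ratio \cite{LX}. First-price pacing equilibria, in which agents are restricted to uniform bids, have unique and monotone multipliers \cite{Conitzer}. They give advertisers no reason to misreport their constraints \cite{AMP,LSW}, and they earn a tight $1/2$ of the first-best revenue \cite{LSW}. Section~\ref{sec:linear} is modelled on this monotone structure, but obtains it for Nash equilibria with non-uniform bids.

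\subparagraph{Proportional mechanisms.}
The standard mechanism is due to Kelly \cite{Kelly}, and its efficiency without budgets was determined in \cite{JT}. Agent-specific weights chosen by the seller are studied in \cite{NV}. The unit price used in Section~\ref{sec:linear}, a small power of the total bid, is that of Caragiannis, Fotakis and Skoulakis \cite{CFS}. They treat one item without constraints and leave liquid welfare open.

\subparagraph{Online matching.}
The weight distribution in Section~\ref{sec:large} is the one of the perturbed greedy algorithm \cite{AGKM}, which extends \textsc{Ranking} \cite{KVV}. Dual feasibility in expectation comes from \cite{DJK}, and Udwani \cite{Udwani} uses these weights for AdWords with unknown budgets. In those works the algorithm sees the values, and randomness protects it against the arrival order. Here the agents are strategic, and randomness protects the auction against not knowing their values and constraints.

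\section{Preliminaries}\label{sec:prelim}

We write $z^+=\max\{z,0\}$ and $\gamma=1-1/e$. A budget larger than $v_i(1,\dots,1)$ has no effect, so in Sections~\ref{sec:large} and~\ref{sec:linear} we take all budgets to be finite.

\paragraph{Weighted proportional mechanisms.}
Agent $i$ has a public weight $w_i\in(0,1)$ and bids $b_{ij}\ge0$ on item $j$. Let $B_j=\sum_ib_{ij}$ and $B_{-i,j}=B_j-b_{ij}$. The agent receives $d_{ij}=b_{ij}/B_j$, and an item without bids is not allocated. Its payment is a function of the bids divided by $w_i$. We call $c_i=w_ip_i$ its \emph{weighted spending}.

\paragraph{The barrier for fixed mechanisms.}
The next statement adapts \cite[Theorem 3.1]{CV} to large linear markets. The strategy sets are arbitrary. The statement also covers mechanisms that randomize after the bids, with constraints in expectation, by reading $d_i$ and $p_i$ as expectations.

\begin{proposition}\label{prop:barrier}
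Suppose that a fixed mechanism has an equilibrium in every single-item linear market with $n$ agents. For every integer $1\le k\le n$, its PoA on such markets that are $(1/k)$-large is at least $2-k/n$.
\end{proposition}
\begin{proof}
Take $n$ valuation maximizers with $v_i(d)=d$ and $W_i=1/k$. Fix an equilibrium, with liquid values $\ell_i$ and $L=\sum_i\ell_i\le1$. Let $A$ consist of $k$ agents with the smallest $\ell_i$. Give every $i\notin A$ with $\ell_i>0$ the new budget $\ell_i$ and the new valuation $Vd$, where $V\ge1$. The profile is still feasible and has liquid welfare $L$. It is still an equilibrium, since a deviation with $d'_i>d_i$ and $p'_i\le\ell_i$ was already feasible before the change.

The agents in $A$ can obtain liquid welfare 1 from the whole item, so the new market is $(1/k)$-large. As $V\to\infty$, the modified agents reach their budgets with vanishing shares. Hence $\OPT\ge1+(1-k/n)L-o(1)$, and the claim follows from $L\le1$.
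\end{proof}

\subparagraph{Remark.}
On one item, the payment in \cite[Section 4]{Thang} equals $p_i=B_{-i}B^r/r$ with $r=(n-1)\epsilon$, and the stated PoA is $1+\epsilon$. Let $\epsilon<1$, and take utility maximizers with $v_i(d)=d$ and no budgets. The zero profile is not an equilibrium. If $B>0$, then some agent has $B_{-i}>0$, and its marginal utility is $B_{-i}(1-B^{1+r})/B^2$. An equilibrium therefore needs $B^{1+r}\ge1$. But then $\sum_ip_i=B^{1+r}/\epsilon>1$, which violates \textsc{RoS}. So this market has no equilibrium. The existence argument of \cite{Thang} does not apply because a zero bid is also charged, and an agent's feasible set can be empty.

\paragraph{Outline of the analysis.}
The bad markets contain two kinds of agents. The first kind has high values and spends its budget on far more than it needs. The second kind has values just at the price and gets almost nothing. Spreading the weights around their mean leaves the average weighted spending of the first kind unchanged, and lets a constant fraction of the second kind buy.

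Formally, we choose item prices whose total is the total weighted spending. If $\pi_i$ is the price of agent $i$'s bundle in a benchmark allocation, then $\sum_i\pi_i\le\sum_ic_i$, and so
\begin{equation}\label{eq:dual}
\LW\ \ge\ \sum_i(\ell_i-c_i+\pi_i),\qquad\text{where}\quad \ell_i-c_i\ge(1-w_i)\ell_i .
\end{equation}
The prices and the terms $\ell_i-c_i$ play the role of dual variables. We bound the right-hand side in expectation over the weights.

\section{Efficiency of the Standard Mechanism with Random Weights}\label{sec:large}

\subparagraph{Mechanism.}
Draw the weights independently with density $1/(1-w)$ on $(0,\gamma]$. Agent $i$ pays $b_{ij}/w_i$ on item $j$.

\medskip
As usual for this mechanism, some competition is needed for equilibria to exist. Throughout this section every item $j$ is \emph{strictly desired by two agents}: at least two agents have $\partial_jv_i>0$ on $[0,1]^m$.

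When all $B_j>0$, the marginal value to agent $i$ of money spent on item $j$, and its maximum over the items, are
\[
r_{ij}=\frac{w_i(1-d_{ij})}{B_j}\,\partial_jv_i(d_i),\qquad\qquad\lambda_i=\max_jr_{ij}.
\]

\begin{lemma}\label{lem:foc}
A profile that satisfies all constraints is an equilibrium if and only if all $B_j>0$ and, for every agent $i$:
\begin{enumerate}
\item[(a)] if $b_{ij}>0$, then $r_{ij}=\lambda_i\ge\rho_i$;
\item[(b)] if $\lambda_i>\rho_i$, then \textsc{Budget} or \textsc{RoS} is tight;
\item[(c)] if $\lambda_i>1$, then \textsc{Budget} is tight.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $B_j=0$, and let $i$ strictly desire $j$. It can multiply its bids by $1-t$ and bid $tw_iW_i$ on $j$. This respects its budget. As $t\to0$, its payment tends to $p_i$ and its value tends to a number above $v_i(d_i)$. So the deviation is feasible and profitable for small $t$.

Now let all $B_j>0$. If $b_{ij}>0$ and $r_{ij}<\lambda_i$, the agent can move a little money from $j$ to a best item. If $b_{ij}>0$ and $r_{ij}<\rho_i\le1$, it can withdraw a little money from $j$. If (b) or (c) fails, it can add a little money to a best item. Each of these changes is feasible and profitable, so the conditions are necessary.

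Conversely, assume (a)--(c). Let a deviation change the payment on item $j$ by $\Delta_j$, and put $\Delta=\sum_j\Delta_j$. Shares are concave in the agent's bids, so by (a) its value changes by
\[
\Delta v\le\sum_j\partial_jv_i(d_i)\,\Delta d_{ij}\le\sum_jr_{ij}\Delta_j\le\lambda_i\Delta .
\]
A profitable deviation thus has $(\lambda_i-\rho_i)\Delta>0$. If $\lambda_i<\rho_i$, the agent bids nothing and $\Delta\ge0$. So we must have $\lambda_i>\rho_i$ and $\Delta>0$. If the deviation is feasible, \textsc{Budget} was slack, and therefore \textsc{RoS} was tight and $\lambda_i\le1$. Take $j$ with $\Delta_j>0$. Either $r_{ij}<\lambda_i$, or $r_{ij}>0$ and the share of $j$ is strictly concave in the bid. In both cases the display is strict. Then $\Delta v<\Delta$, which violates \textsc{RoS}.
\end{proof}

\begin{lemma}\label{lem:exist}
An equilibrium exists for every choice of weights.
\end{lemma}
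\begin{proof}
For $\zeta>0$, add a dummy bid $\zeta$ on every item and relax \textsc{RoS} to $p_i\le v_i(d_i)+\zeta$. The bids that satisfy \textsc{Budget} form a compact convex set. Values are continuous in the profile and concave in the agent's own bids, and the relaxed constraint is strict at $b_i=0$. Each agent's feasible set is therefore non-empty, compact, convex and continuous in the other bids. Debreu's theorem for such games \cite{Debreu} gives an equilibrium. It satisfies (a)--(c), with $\zeta$ included in $B_j$ and in \textsc{RoS}.

Let $\zeta\to0$ along a sequence on which the bids converge. Suppose that $B_j\to0$ for some $j$. Along a subsequence, one of the two agents that strictly desire $j$, say $i$, has $d_{ij}\le1/2$. Then $\lambda_i\to\infty$. By (c) this agent spends $W_i$, so it bids at least $w_iW_i/m$ on some item $k$. By (a), $\lambda_i=r_{ik}\le m\,\partial_kv_i(d_i)/W_i$, which is bounded. This is a contradiction. So all $B_j$ have positive limits, the constraints and (a)--(c) pass to the limit, and Lemma~\ref{lem:foc} applies.
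\end{proof}

\paragraph{Dual variables.}
Let the market be $\kappa$-large, and rescale money so that $\OPT=1$. Fix an optimal allocation $y$ with liquid values $o_i\le\kappa$, and put $\bar v_i=\min\{v_i,o_i\}$. For prices $q\in\mathbb R^m_{\ge0}$ and $t>0$, choose a maximizer $x$ of $t\bar v_i(x)-q\cdot x$ over $[0,1]^m$ and let $\varphi_i(q,t)=\bar v_i(x)$. Put $\varphi_i(q,t)=0$ for $t\le0$. The maximum is convex in $t\ge0$, vanishes at $t=0$, and has $\varphi_i(q,t)$ as a subgradient. Hence, for $T>0$,
\begin{equation}\label{eq:envelope}
\int_0^T\varphi_i(q,t)\,dt=\max_x\{T\bar v_i(x)-q\cdot x\}\ \ge\ To_i-q\cdot y_i .
\end{equation}
The next lemma lets us replace the equilibrium prices $B=(B_1,\dots,B_m)$ by nearby prices.

\begin{lemma}\label{lem:round}
Let $\delta\in(0,1)$ and $\tau>0$. In an equilibrium, suppose that $d_{ij}\le\delta$ for all $j$ and that $q\ge B/(1-\delta)$. Then
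\[
\ell_i\ \ge\ \varphi_i(q,w_i-\tau)-\frac{(q-B)\cdot d_i}{\tau}.
\]
\end{lemma}
\begin{proof}
We may assume that $\Delta=\varphi_i(q,w_i-\tau)-\ell_i>0$. Then $w_i>\tau$ and $\ell_i<o_i\le W_i$. So $\ell_i=v_i(d_i)=\bar v_i(d_i)$, \textsc{Budget} is slack, and $\lambda_i\le1$. Let $x$ be the maximizer that defines $\varphi_i(q,w_i-\tau)$. Put $\hat B_j=B_j/(1-d_{ij})$, so that $B\le\hat B\le q$. Concavity and (a) give
\[
0<w_i\Delta\le w_i\nabla v_i(d_i)\cdot(x-d_i)\le\lambda_i\hat B\cdot(x-d_i),
\]
and therefore $w_i\Delta\le\hat B\cdot(x-d_i)$. The choice of $x$ gives $(w_i-\tau)\Delta\ge q\cdot(x-d_i)$. Subtracting, we get $\tau\Delta\le(q-\hat B)\cdot(d_i-x)\le(q-B)\cdot d_i$.
\end{proof}

\begin{theorem}\label{thm:large}
Consider a $\kappa$-large market in which every item is strictly desired by two agents. The mechanism of this section has an equilibrium for every draw, and
\[
\E\Bigl[\inf_{b\text{ equilibrium}}\LW(b)\Bigr]\ \ge\ \Bigl(1-\frac1e-6(\kappa m)^{1/3}\Bigr)\OPT .
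\]
\end{theorem}
\begin{proof}
Existence is Lemma~\ref{lem:exist}. Put $\tau=(\kappa m)^{1/3}$ and $\delta=\tau^2$. We assume $\tau\le1/8$, since otherwise the bound is negative. Let $Q$ be the set of $q\ge0$ with $\|q\|_1\le1$ whose coordinates are multiples of $\delta/m$. Then $|Q|\le\binom{\lfloor m/\delta\rfloor+m}{m}\le(3/\delta)^m$. For $q\in Q$ define
\[
Z(q)=\sum_i(1-w_i)\,\varphi_i(q,w_i-\tau).
\]
The factor $1-w_i$ cancels the density, so \eqref{eq:envelope} gives $\E Z(q)\ge\gamma-\tau-\|q\|_1$. The summands are independent and lie in $[0,o_i]$, and $\sum_io_i^2\le\kappa$. By Hoeffding's lemma, $Z(q)$ is sub-Gaussian with variance parameter $\kappa/4$. The variable $Y=\max_{q\in Q}(\E Z(q)-Z(q))$ therefore satisfies
\[
\E Y\le\sqrt{\tfrac\kappa2\ln|Q|}\le\tau\sqrt{\tfrac\tau2\ln(3/\tau^2)}\le\tau .
\]

Now fix the weights and any equilibrium. We have $\|B\|_1=\sum_iw_ip_i\le\sum_iw_i\ell_i\le\gamma$. Round each coordinate of $B/(1-\delta)$ up to a multiple of $\delta/m$, and call the result $q$. Then $\|q-B\|_1\le2\delta$, so $q\in Q$. At most $m/\delta$ agents have a share above $\delta$ of some item, and together they contribute at most $\kappa m/\delta=\tau$ to $Z(q)$. Lemma~\ref{lem:round} applies to all other agents, and its error terms sum to at most $\|q-B\|_1/\tau\le2\tau$. Hence
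\[
\LW\ge\|B\|_1+\sum_i(1-w_i)\ell_i\ge\|q\|_1-2\delta+Z(q)-3\tau\ge\gamma-4\tau-2\tau^2-Y .
\]
The last expression does not depend on the equilibrium, and its expectation is at least $\gamma-6\tau$.
\end{proof}

\section{Mechanism for Linear Markets of Any Size}\label{sec:linear}

In a small market, an agent can buy each item at a price just high enough to beat its rival there. To prevent this, we let every bidder take a small share for free. To claim that share, a losing agent must keep its bid at a fixed fraction of the total. The winner then has to raise the price until it almost reaches its own marginal willingness to pay.

\subparagraph{Mechanism.}
Let $\eta=1/(1000n)$ and $s=\eta^4$, and put
\[
\alpha=0.022,\qquad\beta=0.58,\qquad\omega=1-(1-\alpha)e^{-(1-\beta)}=0.35740\ldots
\]
Draw the weights independently from the distribution that has an atom of mass $\beta$ at $w=\beta$ and density $1/(1-w)$ on $[\alpha,\omega]$. The latter part has mass $1-\beta$. A sole bidder on an item pays nothing for it. On an item with at least two positive bids, agent $i$ pays
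\begin{equation}\label{eq:payment}
p_{ij}=\frac{(d_{ij}-\eta)^+\,B_j^{\,s}}{w_i}.
\end{equation}

Throughout this section the market is linear, and agents bid only on items they value. A bid on a worthless item never helps, so the equilibria we find are also equilibria when such bids are allowed.

Let $N_j=\{i:v_{ij}>0\}$, and call item $j$ \emph{contested} if $|N_j|\ge2$. In any equilibrium, an item valued by just one agent goes to that agent for free. An agent that values no contested item thus gets its largest possible liquid value and affects nobody else. Removing it lowers $\LW$ and $\OPT$ by the same amount, so we assume that there is no such agent. From now on $j$ ranges over contested items. Let $f_i>0$ be the value that $i$ can get for free, namely its value for the uncontested items plus $\eta\sum_jv_{ij}$. Let $S_j=1-\eta|N_j|$ be the part of item $j$ that is for sale.

\subsection{Equilibrium structure}

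Define, for $0\le x<1-\eta$,
\[
M(x)=1+\frac{sx}{1-\eta-x},\qquad\qquad\psi(x)=\frac{x}{M(x)}.
\]
The function $M$ increases from 1 to $\infty$. On $[0,1-2\eta]$ we have $M'\le\eta^2$, and
\begin{equation}\label{eq:M}
1\le M\le1+\eta^3,\qquad\qquad\psi'\ge\frac1{1+\eta^3}-\eta^2\ge\frac1{1+\eta}.
\end{equation}
Given \emph{multipliers} $a_i>0$, one for each agent, define prices $q_j>0$ and purchased shares $x_{ij}\ge0$ by
\begin{equation}\label{eq:clear}
a_iv_{ij}\le q_jM(x_{ij})\ \text{ with equality if }x_{ij}>0,\qquad\qquad\sum_ix_{ij}=S_j .
\end{equation}
The first condition says that $x_{ij}=M^{-1}(\max\{1,a_iv_{ij}/q_j\})$. As $q_j$ grows, the sum of these terms decreases continuously from $|N_j|(1-\eta)>S_j$ to 0, strictly as long as it is positive. So \eqref{eq:clear} has a unique solution, which is continuous in the positive products $a_iv_{ij}$. The price $q_j(a)$ is non-decreasing and homogeneous of degree one in $a$, and $x_{ij}\le1-2\eta$. Put
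\[
u_i=\sum_jv_{ij}x_{ij},\qquad\qquad c_i=\sum_jq_jx_{ij}=a_i\sum_jv_{ij}\psi(x_{ij}).
\]
By \eqref{eq:M} and \eqref{eq:clear},
\begin{equation}\label{eq:basic}
c_i\le a_iu_i\le(1+\eta^3)c_i,\qquad a_iv_{ij}\le(1+\eta^3)q_j,\qquad\sum_ic_i=\sum_jS_jq_j .
\end{equation}
Finally, let
\[
G_i(a;w)=\max\bigl\{\,c_i-w_iW_i,\ \ c_i-w_i(f_i+u_i),\ \ \rho_ia_i-w_i\,\bigr\}.
\]
The first two terms express \textsc{Budget} and \textsc{RoS}. Since $f_i>0$, $f_i\ge\eta u_i$ and $c_i\le a_iu_i$,
\begin{equation}\label{eq:ros}
c_i=w_i(f_i+u_i)\quad\Longrightarrow\quad u_i>0\ \text{ and }\ a_i\ge(1+\eta)w_i .
\end{equation}

\begin{lemma}\label{lem:kkt}
The equilibrium outcomes are exactly those given by the vectors $a$ with $G_i(a;w)=0$ for all $i$. In such an outcome, agent $i\in N_j$ receives $\eta+x_{ij}$ of item $j$. Its total value is $f_i+u_i$ and its payment is $c_i/w_i$. If its budget is slack, then $a_i\ge w_i$.
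\end{lemma}
\begin{proof}
An agent in $N_j$ whose share is below $\eta$ can increase it for free. So in an equilibrium all agents in $N_j$ have shares of at least $\eta$, and all $B_{-i,j}$ are positive.

Fix such bids of the other agents. Agent $i$ in effect chooses a purchased share $x\in[0,1-\eta)$ of each contested item that it values. The weighted cost of this share is $x\,(B_{-i,j}/(1-\eta-x))^s$. This function is convex, being a product of non-negative increasing convex functions. Its derivative is $q_jM(x)$, where $q_j=B_j^s$. So the agent solves a convex program, and both constraints are strict when it purchases nothing. The KKT conditions are therefore necessary and sufficient. They ask for feasibility and for $\lambda,\mu\ge0$, complementary to \textsc{Budget} and \textsc{RoS}, such that
\[
w_i(1+\mu)v_{ij}\le(\rho_i+\lambda+\mu)\,q_jM(x_{ij}),\quad\text{with equality if }x_{ij}>0 .
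\]
These conditions force $\rho_i+\lambda+\mu>0$, and they give \eqref{eq:clear} with
\[
a_i=\frac{w_i(1+\mu)}{\rho_i+\lambda+\mu}.
\]
We have $\rho_ia_i\le w_i$, with equality if $\lambda=\mu=0$. If $\lambda$ or $\mu$ is positive, a constraint is tight. Hence $G_i=0$.

Conversely, let all $G_i=0$, and let $i\in N_j$ bid $(\eta+x_{ij})q_j^{1/s}$. If the first or the third term of $G_i$ is zero, take $\mu=0$ and $\lambda=w_i/a_i-\rho_i$. Otherwise the second term is zero, and $a_i>w_i$ by \eqref{eq:ros}. In that case take $\lambda=0$ and $\mu=(w_i-\rho_ia_i)/(a_i-w_i)$. The KKT conditions hold in both cases.

If the budget is slack, the second or the third term is zero. Either gives $a_i\ge w_i$.
\end{proof}

Below, primes denote quantities computed at $a'$.

\begin{lemma}\label{lem:compare}
Let $a,a'$ be multiplier vectors, and let agent $i$ attain $r=\max_ka_k/a'_k$. Then $x_{ij}\ge x'_{ij}$ for all $j$. If also $r>1$, $w_i\le w'_i$ and $G_i(a';w')=0$, then $G_i(a;w)>0$.
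\end{lemma}
\begin{proof}
Since $a\le ra'$, we have $q_j\le rq'_j$. Thus $a_i/q_j\ge a'_i/q'_j$, which gives $x_{ij}\ge x'_{ij}$.

For the second claim, consider a term of $G_i(a';w')$ that is zero. If it is the first, then $c_i\ge rc'_i>w_iW_i$. If it is the third, then $\rho_ia_i=rw'_i>w_i$. If it is the second, then $u_i\ge u'_i>0$, and $x\mapsto a'_i\psi(x)-w'_ix$ is non-decreasing on $[0,1-2\eta]$ by \eqref{eq:M} and \eqref{eq:ros}. Therefore
\[
c_i-w_iu_i>\sum_jv_{ij}\bigl(a'_i\psi(x_{ij})-w'_ix_{ij}\bigr)\ge c'_i-w'_iu'_i=w'_if_i\ge w_if_i. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:monotone}
For every $w$, the system $G(a;w)=0$ has exactly one solution. The solution is non-decreasing in $w$, and continuous in $w$ and in the positive values $v_{ij}$. If raising only $w_i$ changes it from $a$ to $a'$, then
\[
c'_k-c_k\le\eta^2c'_k\qquad\text{for all }k\ne i .
\]
\end{lemma}
\begin{proof}
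Since $c_i\le a_i\sum_jv_{ij}$, there is $\underline a>0$ such that $a_i\le\underline a$ implies $G_i<0$. If all $G_k\le0$, then $\sum_jS_jq_j\le\sum_kW_k$. By \eqref{eq:basic}, all multipliers are then below some constant $\bar a>\underline a$. Map $a$ to the projection of $a-G(a;w)$ onto the box with sides $[\underline a,\bar a]$. By Brouwer's theorem this map has a fixed point. At that point, $G_i>0$ would force $a_i=\underline a$, which is impossible. So $G\le0$, all $a_i<\bar a$, and hence $G=0$.

Let $a,a'$ be solutions for $w\le w'$. Lemma~\ref{lem:compare} rules out $\max_ka_k/a'_k>1$. This proves monotonicity and, for $w=w'$, uniqueness. Continuity follows from uniqueness, because $G$ is continuous and $\underline a,\bar a$ can be chosen locally uniformly.

For the last claim, fix $k\ne i$ and a term of $G_k(a;w)$ that is zero. If it is the first, then $c'_k\le w_kW_k=c_k$. If it is the third, then $a'_k=a_k$. Since prices do not fall, we get $x'_{kj}\le x_{kj}$ and $c'_k\le c_k$. If it is the second, put $t=w_k/a_k\le1/(1+\eta)$. By \textsc{RoS} at $a'$, by \eqref{eq:basic} and by $a'_k\ge a_k$,
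\[
c'_k-c_k\le w_k(u'_k-u_k)\le t(1+\eta^3)c'_k-tc_k .
\]
Hence $c'_k-c_k\le\frac{t}{1-t}\eta^3c'_k\le\eta^2c'_k$.
\end{proof}

\subsection{Efficiency}

\paragraph{Dual variables.}
Rescale money so that $\OPT=1$, and let $y^*$ be an optimal allocation. Put
\[
g_i=\min\{W_i,f_i\},\qquad y_{ij}=t_iS_jy^*_{ij},\qquad h_i=\sum_jv_{ij}y_{ij},\qquad o_i=g_i+h_i,
\]
where $t_i\in[0,1]$ is as large as possible subject to $o_i\le W_i$. Then $o_i=\min\{W_i,\,f_i+\sum_jv_{ij}S_jy^*_{ij}\}$, so
\begin{equation}\label{eq:target}
\sum_io_i\ge1-n\eta .
\end{equation}
These quantities do not depend on the weights. In equilibrium let $\pi_i=\sum_jq_jy_{ij}$. Since $\sum_iy_{ij}\le S_j$, we have $\sum_i\pi_i\le\sum_ic_i\le1$, and \eqref{eq:dual} holds.

The next lemma shows that, as a function of one agent's weight, the effect of the rest of the market can be summarized by two numbers. For $0<w<1$, let
\[
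K_w(z)=z+(1-z/w)^+ .
\]
This function decreases on $[0,w]$ and increases on $[w,\infty)$. So moving $z$ towards $w$ never increases it.

\begin{lemma}\label{lem:two}
Fix an agent $i$ and the other agents' weights. There are numbers $0\le z\le\theta\le\beta$ and an interval $I\in\{(0,\theta),(0,\theta]\}$ such that, for every weight $w\in(0,\beta]$ of agent $i$,
\[
\ell_i-c_i+\pi_i\ \ge\ (1-w)g_i+H(w)h_i-2\eta^2,
\qquad\text{where}\quad
H(w)=\begin{cases}K_w(z)&\text{if }w\in I,\\ 1-w+\theta&\text{if }w\notin I.\end{cases}
\]
\end{lemma}
\begin{proof}
We drop the index $i$ and view equilibrium quantities as functions of $w$. By Lemma~\ref{lem:monotone}, the prices and $\pi$ are non-decreasing. For $w\le w'$, the same lemma and \eqref{eq:basic} give
\begin{equation}\label{eq:response}
\pi(w')-\pi(w)\le\sum_jS_j\bigl(q_j(w')-q_j(w)\bigr)\le c(w')-c(w)+\eta^2 .
\end{equation}

Call $w$ \emph{short} if $\ell(w)<o$. For a short weight we have $\ell=f+u<W$ and $g=f$, so $o-\ell=h-u>0$. The budget is slack, and hence $a\ge w$. By \eqref{eq:basic}, $ah\le(1+\eta^3)\pi\le\pi+\eta^2$ and $c\le au$. Every short weight therefore satisfies
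\begin{equation}\label{eq:short}
\pi(w)\ge wh-\eta^2,\qquad\qquad\pi(w)-c(w)\ge w\,(o-\ell(w))-\eta^2 .
\end{equation}
Let $\theta$ be the supremum of the short weights, or 0 if there are none. Let $I$ be the set of weights that are at most some short weight.

\emph{Case 1: $w\notin I$.} Then $\ell\ge o$, so $\ell-c\ge(1-w)o$. Monotonicity of $\pi$ and \eqref{eq:short} give $\pi(w)\ge\theta h-\eta^2$. Adding the two bounds proves the claim. If $I$ is empty, we set $z=0$ and are done.

\emph{Case 2: $w\in I$.} Then $h>0$. On $(0,\beta]$ define
\[
D(w)=\frac{(o-\ell(w))^+}{h},\qquad\qquad R(w)=\sup_{w\le w'\le\beta}w'D(w').
\]
We have $D\le1$, because $\ell\ge g$. The function $R$ is non-increasing and at most $\theta$. Apply \eqref{eq:short} at the short weights $w'\ge w$ and use \eqref{eq:response}. This gives $\pi(w)-c(w)\ge hR(w)-2\eta^2$. Also $\ell(w)\ge g+h(1-D(w))$ and $1-D(w)\ge(1-R(w)/w)^+$. Thus
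\[
\ell-c+\pi\ge g+h\,K_w(R(w))-2\eta^2 .
\]
Let $z$ be the supremum of the weights $w'$ with $R(w')\ge w'$, or 0 if there are none. Then $z\le\theta$. Since $R$ is non-increasing, $R(w)\ge z$ for $w<z$ and $R(w)\le z$ for $w>z$. So $z$ always lies between $w$ and $R(w)$, and $K_w(R(w))\ge K_w(z)$.
\end{proof}

\begin{lemma}\label{lem:expect}
Let $\Gamma=0.5789$. For a random weight $w$ we have $\E[1-w]\ge\Gamma$, and $\E H(w)\ge\Gamma$ for all $z,\theta,I$ as in Lemma~\ref{lem:two}.
\end{lemma}
\begin{proof}
Put $A=\omega+\beta(1-\beta)>0.601$. Then $\E[1-w]=A-\alpha>0.579$.

If $\beta\in I$, then $\E H\ge z+\beta(1-z/\beta)=\beta>\Gamma$. If $\theta\le\alpha$, then $\E H\ge\E[1-w]$. In the remaining case, replace $\theta$ by $\min\{\theta,\omega\}$, and then replace $z$ by the nearest point of $[\alpha,\theta]$. Almost surely, neither step increases $H$. Let $F=\Pr[w<\theta]\le1-\beta$. Now
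\begin{align*}
\E H&=zF+\int_z^\theta\frac{1-z/w}{1-w}\,dw+(\omega-\theta)+\beta(1-\beta)+\theta(1-F)\\
&=A-(\theta-z)F+\int_z^\theta\frac{w-z}{w(1-w)}\,dw\\
&\ge A-(\theta-z)F+2(\theta-z)^2\ \ge\ A-\frac{F^2}{8}\ >\ 0.601-0.02205\ >\ \Gamma .
\end{align*}
The first inequality uses $w(1-w)\le1/4$.
\end{proof}

\begin{theorem}\label{thm:linear}
Consider any linear market in which agents bid only on items they value. For every draw, the mechanism of this section has an equilibrium, and all its equilibria have the same shares and payments. The expected liquid welfare of this outcome is at least $\OPT/1.73$.
\end{theorem}
\begin{proof}
Existence and uniqueness follow from Lemmas~\ref{lem:kkt} and~\ref{lem:monotone}. For each agent $i$, condition on the other weights and apply Lemmas~\ref{lem:two} and~\ref{lem:expect}. This gives $\E[\ell_i-c_i+\pi_i]\ge\Gamma o_i-2\eta^2$. By \eqref{eq:dual} and \eqref{eq:target},
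\[
\E[\LW]\ge\Gamma(1-n\eta)-2n\eta^2>0.5783>\frac1{1.73}. \qedhere
\]
\end{proof}

An advertiser may also act strategically towards its own agent. It can report a false budget, or a false target $\tau>0$ that replaces \textsc{RoS} by $\tau p_i\le v_i(d_i)$. The next result gives auto-bidding incentive compatibility in the sense of \cite{AMP}.

\begin{corollary}\label{cor:ic}
In the setting of Theorem~\ref{thm:linear}, the following hold.
\begin{enumerate}
\item[(i)] Fix any draw and let $\rho_i=0$. If the equilibrium under a false budget and target of $i$ satisfies the true constraints of $i$, then it gives $i$ no more value than the truthful report.
\item[(ii)] If every agent is a valuation maximizer and values some contested item, then the expected revenue is at least $\OPT/1.73$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) An agent that values no contested item is unaffected by its report. Otherwise, let $a$ be the truthful multipliers. A false target amounts to rescaling the values of $i$, which can be absorbed into its multiplier. So the outcome under the false report is given by some $\tilde a$. Evaluated with the true data, $G_k(\tilde a;w)=0$ for $k\ne i$ and $G_i(\tilde a;w)\le0$. Lemma~\ref{lem:compare} gives $\tilde a\le a$. Suppose $\tilde a\ne a$. By the same lemma, $\max_ka_k/\tilde a_k>1$ is not attained at any $k\ne i$. It is thus attained at $i$, and $x_{ij}(a)\ge x_{ij}(\tilde a)$ for all $j$.

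(ii) If $\rho_i=0$, the third term of $G_i$ is negative. So one of the constraints is tight, and $p_i=\ell_i$.
\end{proof}

\subparagraph{Discussion.}
No outcome that respects the constraints has revenue above $\OPT$. When the $v_{ij}$ are known to the platform and only budgets and targets are private, the platform can run the agents itself. Under the hypothesis of (ii), this gives a mechanism that is truthful for every draw and earns more than $0.578$ of the first-best revenue in expectation. The tight guarantee of the market-clearing mechanism of \cite{LSW} is $1/2$.

\section{Optimality in Large Markets}\label{sec:lower}

In this section there is one item, and all agents are utility maximizers with $v_i(d)=v_id$, where $v_i>0$ and $W_i\in(0,\infty]$. A mechanism is \emph{well-posed} if every such market has an equilibrium, all equilibria of a market have the same shares and payments, and these are continuous in $(v_1,\dots,v_n)$. We assume nothing about its strategy sets, and it need not be anonymous.

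For every draw, the mechanism of Section~\ref{sec:linear} is well-posed by Lemmas~\ref{lem:kkt} and~\ref{lem:monotone}. So is the mechanism of Section~\ref{sec:large}. Indeed, Lemma~\ref{lem:foc} gives $d_i=\min\{(1-B/(w_iv_i))^+,\,w_iW_i/B\}$, and the equation $\sum_id_i=1$ determines $B$ uniquely and continuously.

We first show that a well-posed mechanism offers each budget level something like a threshold price.

\begin{lemma}\label{lem:threshold}
Fix a well-posed mechanism, an agent, and the values and budgets of the other agents. Let $X(v)$ be the agent's share when it has value $v$ and infinite budget. For every finite budget $W$ there is $z(W)\in(0,\infty]$ such that the agent's share with value $v$ and budget $W$ equals $X(v)$ if $v<z(W)$, and is at least $W/z(W)$ if $v\ge z(W)$.
\end{lemma}
\begin{proof}
Let $P(v)$ be the payment that goes with $X(v)$. It is continuous, and $P(v)\le vX(v)\le v$. Put $z=z(W)=\inf\{v:P(v)\ge W\}$, so that $z\ge W$. If $v<z$, then $P(v)<W$, and the equilibrium without a budget remains an equilibrium with budget $W$. By uniqueness the share is $X(v)$.

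Let $v\ge z$. By continuity $P(z)=W$, so $X(z)\ge W/z$. Take an equilibrium for value $z$ and infinite budget. Every deviation, with outcome $(d',p')$, satisfies $zd'-p'\le zX(z)-W$. This includes deviations that violate \textsc{RoS}, since they have negative utility. If $p'\le W$, it follows that $d'\le X(z)$, and hence that $vd'-p'\le vX(z)-W$. So the profile is also an equilibrium for value $v$ and budget $W$. By uniqueness the share is $X(z)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\epsilon,\kappa>0$, and let $n$ be sufficiently large. For every distribution over well-posed mechanisms for $n$ agents, there is a $\kappa$-large single-item linear market of utility maximizers in which the expected liquid welfare at equilibrium is at most $(1-1/e+\epsilon)\,\OPT$.
\end{theorem}
\begin{proof}
We give one finitely supported distribution over markets that is hard for every well-posed mechanism. All values and budgets are independent. Put $\xi=\epsilon/3$ and $L=\lceil2/\xi^2\rceil$.

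\emph{Values.} Draw a number with distribution function $1/(e(1-t))$ on $[0,\gamma]$, which includes an atom at 0. Its mean is $1-2/e$. Let $t_i$ be the next multiple of $\xi$ strictly above it, and put $v_i=1/t_i\le1/\xi$. Then
\begin{equation}\label{eq:hard}
\mu:=\E t_i\le1-\frac2e+\xi,\qquad\qquad(1-t)\Pr[t_i\le t]\le\frac1e\quad\text{for all }t\ge0 .
\end{equation}

\emph{Budgets.} Let $W_i=\nu2^k$ with probability proportional to $2^{-k}$, for $k=1,\dots,L$. Choose $\nu$ so that $\bar W:=\E W_i=1/(n\mu)$. Each of the $L$ levels contributes $\bar W/L$ to this mean.

\emph{The equilibrium.} Fix a well-posed mechanism, an agent $i$, and the values and budgets of the others. We bound $\E[\ell_i-d_i]$ using the two cases of Lemma~\ref{lem:threshold}.

If $v_i\ge z(W_i)$, then $\ell_i-d_i\le W_i(1-1/z(W_i))$. Condition on $W_i$ and apply \eqref{eq:hard} with $t=1/z(W_i)$. This case contributes at most $\bar W/e$.

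If $v_i<z(W_i)$, then $d_i=X(v_i)$, which does not depend on the budget. The difference $\ell_i-d_i$ is at most $v_iX(v_i)$, and it is positive only if $W_i>X(v_i)$. Conditionally on $v_i$, this case contributes at most
\[
\frac{\bar W}{L}\sum_{k:\ \nu2^k>X(v_i)}\frac{v_iX(v_i)}{\nu2^k}\ \le\ \frac{2v_i\bar W}{L}\ \le\ \xi\bar W .
\]
Since $\sum_id_i\le1$, we obtain
\[
\E[\LW]\le1+n\bar W\Bigl(\frac1e+\xi\Bigr)=\frac{\mu+1/e+\xi}{\mu}\le\frac{1-1/e+2\xi}{\mu}.
\]

\emph{The optimum.} Agent $i$ reaches its budget with the share $W_it_i$. Scaling these shares down if necessary gives
\[
\OPT\ge\frac{\sum_iW_i}{\max\{1,\sum_iW_it_i\}}.
\]
The pair $(nW_i,t_i)$ has a distribution that does not depend on $n$, with finitely many positive values. By the law of large numbers, $\sum_iW_i\to1/\mu$ and $\sum_iW_it_i\to1$ in probability. So $\E[\OPT]\ge(1-o(1))/\mu$. The same formula bounds $\OPT$ below by a positive constant on the whole support, while all budgets are $O(1/n)$. Hence every market in the support is $\kappa$-large once $n$ is large.

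For large $n$, every well-posed mechanism thus has $\E[\LW]\le(1-1/e+\epsilon)\,\E[\OPT]$. Averaging over the mechanism and exchanging the two expectations yields the required market.
\end{proof}

\subparagraph{Remark.}
Some loss remains without well-posedness, by the argument of \cite{CV} for known budgets. Take $2k$ utility maximizers with $v_i(d)=d$ and $W_i=1/k$, and an equilibrium of any mechanism. Add the constant $1/k$ to the valuations of a uniformly random half of the agents. The profile stays an equilibrium, its expected liquid welfare is at most $3/2$, and $\OPT=2$. So on large concave markets, every public-coin mechanism that always has an equilibrium has PoA at least $4/3$.

\section{Conclusion}

One public random weight per agent lowers the PoA of proportional allocation from 2 to at most $1.73$ in linear markets of any size, and to $e/(e-1)$ in large concave markets, under the participation assumptions of Theorems~\ref{thm:linear} and~\ref{thm:large}. The second constant is the best possible among well-posed mechanisms.

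These guarantees are in expectation over the weights, and they concern exact pure equilibria. Theorem~\ref{thm:linear} relies on losing agents claiming a small allowance, and we do not know whether a constant below 2 survives under no-regret learning. Two further questions remain. For well-posed public-coin mechanisms on all linear markets, the best constant lies between $e/(e-1)$ and $1.73$. For concave markets that are neither linear nor large, we do not know whether public coins give a constant below 2.

\begin{thebibliography}{99}\small
\bibitem{Survey} G.~Aggarwal et al. Auto-bidding and auctions in online advertising: A survey. \emph{SIGecom Exchanges}, 2024.
\bibitem{ABM} G.~Aggarwal, A.~Badanidiyuru, A.~Mehta. Autobidding with constraints. \emph{WINE}, 2019.
\bibitem{AGKM} G.~Aggarwal, G.~Goel, C.~Karande, A.~Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. \emph{SODA}, 2011.
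\bibitem{AMP} Y.~Alimohammadi, A.~Mehta, A.~Perlroth. Incentive compatibility in the auto-bidding world. arXiv:2301.13414, 2023.
\bibitem{CFS} I.~Caragiannis, D.~Fotakis, S.~Skoulakis. A unified framework for uniform-price resource allocation mechanisms. arXiv:2606.06151, 2026.
\bibitem{CV} I.~Caragiannis, A.~A.~Voudouris. The efficiency of resource allocation mechanisms for budget-constrained users. \emph{Mathematics of Operations Research}, 46(2), 2021. arXiv:1707.03551.
\bibitem{CB} R.~Colini-Baldeschi, S.~Klumper, T.~Kroll, S.~Leonardi, G.~Sch\"afer, A.~Tsikiridis. Optimal type-dependent liquid welfare guarantees for autobidding agents with budgets. arXiv:2506.20908, 2025.
\bibitem{Conitzer} V.~Conitzer, C.~Kroer, D.~Panigrahi, O.~Schrijvers, E.~Sodomka, N.~E.~Stier-Moses, C.~Wilkens. Pacing equilibrium in first-price auction markets. arXiv:1811.07166, 2018.
\bibitem{Debreu} G.~Debreu. A social equilibrium existence theorem. \emph{PNAS}, 38(10), 1952.
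\bibitem{Deng} Y.~Deng, J.~Mao, V.~Mirrokni, H.~Zhang, S.~Zuo. Efficiency of the first-price auction in the autobidding world. \emph{NeurIPS}, 2024.
\bibitem{DJK} N.~R.~Devanur, K.~Jain, R.~D.~Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. \emph{SODA}, 2013.
\bibitem{DPL} S.~Dobzinski, R.~Paes Leme. Efficiency guarantees in auctions with budgets. \emph{ICALP}, 2014.
\bibitem{JT} R.~Johari, J.~N.~Tsitsiklis. Efficiency loss in a network resource allocation game. \emph{Mathematics of Operations Research}, 29(3), 2004.
\bibitem{KVV} R.~M.~Karp, U.~V.~Vazirani, V.~V.~Vazirani. An optimal algorithm for on-line bipartite matching. \emph{STOC}, 1990.
\bibitem{Kelly} F.~P.~Kelly. Charging and rate control for elastic traffic. \emph{European Transactions on Telecommunications}, 8, 1997.
\bibitem{LMP} C.~Liaw, A.~Mehta, A.~Perlroth. Efficiency of non-truthful auctions in auto-bidding: The power of randomization. \emph{WWW}, 2023.
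\bibitem{LMZ} C.~Liaw, A.~Mehta, W.~Zhu. Efficiency of non-truthful auctions in auto-bidding with budget constraints. \emph{WWW}, 2024.
\bibitem{LSW} X.~Liu, W.~Shen, Z.~Wang. Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085, 2026.
\bibitem{LX} P.~Lu, T.~Xiao. Improved efficiency guarantees in auctions with budgets. \emph{EC}, 2015.
\bibitem{Mehta} A.~Mehta. Auction design in an auto-bidding setting: Randomization improves efficiency beyond VCG. \emph{WWW}, 2022.
\bibitem{Thang} Nguyễn Kim Thắng. Efficiency of proportional mechanisms in online auto-bidding advertising. arXiv preprint, April 2026.
\bibitem{NV} T.~Nguyen, M.~Vojnovi\'c. Weighted proportional allocation. \emph{SIGMETRICS}, 2011.
\bibitem{Udwani} R.~Udwani. Adwords with unknown budgets and beyond. \emph{EC}, 2023.
\end{thebibliography}

\end{document}
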